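# Choosing a Provably Good Toolkit: A Log-Squared Cost Guarantee at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the toolkit problem of Francetich and Kreps, a decision maker rents a set of tools each day and observes the values of those tools only. Heuristics for this problem have been compared with one another, but not in general with the optimal strategy. Measure a strategy by its cost: rents paid plus gross benefit forgone by leaving tools behind. We give a heuristic, the same for all discount factors, whose expected discounted cost is $O(\log^2(2I\rho))$ times the optimum. Here $I$ is the number of hypotheses in the prior, and $\rho$ is the ratio of an upper bound on expected daily cost to the optimal average cost. The guarantee allows any nondecreasing benefit function and any dependence among tools. The heuristic is computationally efficient when benefits are submodular and tools are independent *given each hypothesis*. Unless NP $\subseteq$ BPP, no efficient heuristic can remove both logarithms, and none has a polylogarithmic guarantee for regret in place of cost.

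## 1. Introduction

A model of boundedly rational behavior is more persuasive if we know what the bounds on rationality cost. That is hard to find out. We resort to heuristics because the optimal strategy is out of reach, and for the same reason we cannot use it as a yardstick.

Francetich and Kreps (2014) meet this difficulty in an everyday setting. A plumber loads her truck, or a manager staffs her firm. Each tool carries a rent, and its usefulness is observed only on days when it is carried. What is learned about one tool may bear on all the others, so index methods do not apply. The authors study nine heuristics. They prove that some do well as the discount factor approaches one, and for fixed discount factors they turn to simulation (see also Francetich and Kreps 2020a, 2020b). The question they would like to answer, and set aside, is how a heuristic compares with the optimum.

This paper answers that question for a new heuristic. Maximizing net benefit is the same as minimizing *cost*, the sum of rents and forgone benefit. We show that the heuristic's cost is within a squared logarithm of the optimal cost, for every finite prior and every discount factor. There is no additive error. The factor does not depend on how noisy the observations are or how close the hypotheses lie to one another. The heuristic makes no contingent plans. The strategy it is compared with may plan without limit, and may carry tools purely for the information they give.

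The argument rests on a feature of toolkits that general bandit problems lack. A tool can always be added, at a known rent, without reducing gross benefit or information. So there are two ways to deal with a hypothesis under which a toolkit would fail: carry a tool that protects against it, or gather evidence against it. The heuristic measures both in a common unit. When it can make little progress by either route, we show that the optimal strategy must be incurring a comparable cost.

Earlier guarantees are of three kinds. First, for independent arms, Guha and Munagala (2013) approximate the Bayes optimum within constant factors. Second, for dependent arms, Russo and Van Roy (2016, 2018) bound the additive gap to a decision maker who knows the truth. Such a bound does not say how much of the gap is avoidable in a given problem.

The third kind, which is closest to ours, concerns a search that ends with a terminal decision. Navidi, Kambadur, and Nagarajan (2020) obtain logarithmic factors when observations are noiseless, and Chawla et al. (2020) treat correlated search with a restricted class of strategies as benchmark. With noise, Chen, Hassani, and Krause (2017) obtain factors that depend on the noise level. Gan, Jia, and Li (2021) obtain two logarithms divided by the smallest nonzero divergence between hypotheses. We know of no earlier multiplicative guarantee that covers dependent arms, arbitrary noise, and a choice among sets that pays off every day.

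Several of our devices are borrowed. The greedy step descends from Chvátal (1979) and Wolsey (1982). Measuring learning and covering with a single potential is the idea of Gupta, Kehne, and Levin (2021), in online set cover. The use of entropy as a budget for learning follows Russo and Van Roy. Running an adaptive strategy on data from a reference distribution, and controlling the error in Hellinger distance, follows Foster et al. (2021).

Section 2 formulates the problem, Section 3 describes the heuristic, and Section 4 gives the guarantee. Section 5 compares the heuristic with those of Francetich and Kreps and shows what cannot be improved. Proofs are in the appendix.

## 2. Formulation

The model is that of Francetich and Kreps (2014).

- At each date $t=0,1,\ldots$, the decision maker (she) chooses a toolkit $K_t$ from the subsets of a finite set $X$. Tool $x$ has rent $c_x>0$. We write $c(K)=\sum_{x\in K}c_x$ and $c_{\min}=\min_x c_x$.
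- The vectors of tool values $v_t\in R_+^X$ are i.i.d. Their law is one of the finite-support *hypotheses* $\mu_1,\ldots,\mu_I$, over which she has prior $\pi^0$.
- She observes $v_t(x)$ for $x\in K_t$ and receives $U(v_t1_{K_t})-c(K_t)$. Here $v1_K$ is $v$ with the coordinates outside $K$ set to zero, and $U$ is nondecreasing. The leading example is $U^{\mathrm{MAX}}(v)=\max_x v(x)$.
- Payoffs are discounted by $\delta\in(0,1)$. Her posterior on the morning of date $t$ is $\pi^t$.

### *Some preliminary notation*

The *shortfall* and the *cost* of toolkit $K$ under $\mu_i$ are

$$s_i(K):=\mathbf E^i\big[U(v)-U(v1_K)\big],\qquad \ell_i(K):=c(K)+s_i(K).$$

Shortfall is nonnegative and falls weakly as $K$ grows. We write $s(\pi,K)$ and $\ell(\pi,K)$ for the averages under a belief $\pi$. No daily cost $\ell_i(K)$ exceeds

$$\bar\ell:=c(X)+\max_i s_i(\emptyset).$$

The cost of a strategy is $(1-\delta)\mathbf E\sum_t\delta^t\ell(\pi^t,K_t)$. Its normalized expected payoff equals $\mathbf E[U(v)]$ minus this cost. Hence the optimal strategies, which exist by Proposition 1 of Francetich and Kreps (2014), are those of least cost. Let $C^*(\delta)$ be that least cost.

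Logarithms are natural. For $0<g\le\bar\ell$, define

$$L(g):=1+\log(I\bar\ell/g).$$

For two distributions, let $h(P,Q):=1-\sum_y\sqrt{P(y)Q(y)}$ be the squared Hellinger distance. Let $\mu_i^K$ be the law of what she observes when she carries $K$ and $\mu_i$ is true. Then $d_{ij}(K):=h(\mu_i^K,\mu_j^K)$ measures how well one day with $K$ separates hypotheses $i$ and $j$.

### *Two conditions*

The following conditions are used only to bound the heuristic's computations.

**Condition A.** *$U$ is submodular.*

**Condition B.** *Under each $\mu_i$, the values of the different tools are independent.*

The function $U^{\mathrm{MAX}}$ satisfies Condition A. Condition B is much weaker than independence of the arms. The hypotheses may link the tools' distributions in any way, so experience with one tool can be decisive about every other.

## 3. A Prior-Based Heuristic

The decision maker keeps an *incumbent* toolkit and conducts a series of *reviews*. In each review she assembles a *challenger*. She also keeps a watch list of hypotheses under which the challenger may fall short, and she directs her experiments at that list.

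**The Patch-or-Rebuild Heuristic.** *Begin with incumbent $A=\emptyset$ and open a review. Throughout, $\pi$ is the current posterior.*

*To open a review, record its level $G:=\ell(\pi,A)$. (If $G=0$, carry $A$ forever.) Put every hypothesis on the watch list $Z$, and initialize the challenger $B$ in one of two ways:*

- *If $s(\pi,A)>G/8$, **patch**: set $B=A$, $\lambda=1$, and $p=1-1/(2+\log I)$.*
- *Otherwise, **rebuild**: set $B=\emptyset$, $\lambda=L(G)$, and $p=1/2$.*

*Set $\gamma:=G/(512\lambda)$. As $\pi$, $B$, and $Z$ change, keep track of the risks and weights*

$$r_i:=\pi_i s_i(B),\qquad q_i:=\frac{r_i^p}{\sum_{j\in Z}r_j^p},$$

*with $q_i=0$ if $i\notin Z$ or if the denominator vanishes. Each morning, repeatedly apply the first of the following rules that is applicable, until rule 5 is reached.*

1. *If $\ell(\pi,A)\ge2G$, abandon the review and open a new one.*
2. *If $Z$ is empty, close the review. Replace $A$ by $B$ if $\ell(\pi,B)<\ell(\pi,A)$, and open a new review.*
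3. *If some $i\in Z$ has $r_i\le\gamma q_i$, write it off by removing it from $Z$.*
4. *If some nonempty $K$ satisfies*

$$\sum_{i\in Z}q_i\,\frac{s_i(B)-s_i(B\cup K)}{s_i(B)}\ \ge\ \frac{c(K)}{\gamma},$$

*add $K$ to $B$.*

5. *Give each toolkit $J$ the score*

$$S(J):=\sum_{i,j}(\pi_i+q_i)\,\pi_j\,d_{ij}(J).$$

*Among lotteries over toolkits with expected rent at most $G$, choose one whose expected score is at least half the maximum. Draw $J$ from it, and carry $A\cup J$ today.*

Some comments may help.

1. The discount factor appears nowhere. The budget for experiments is what the incumbent cost per day when the review opened.
2. The score rewards separating the hypotheses she believes ($\pi$) from one another and from those she fears ($q$). A hypothesis of tiny probability gets attention if it would do great damage.
3. If too much benefit is being forgone, she tries to repair the toolkit she has. If nearly all of the cost is rent, she tries to design a cheaper toolkit from nothing.

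The numerical constants were chosen for convenience in the proofs.

## 4. Some Theoretical Results

Let $C^{\mathrm{PR}}(\delta)$ be the cost of the heuristic. If $C^*(\delta)=0$, the heuristic carries nothing and also has cost zero. Otherwise, we have our main result.

**Proposition 1.** *There is an absolute constant $\kappa$ such that, for every toolkit problem and every $\delta\in(0,1)$ with $C^*(\delta)>0$,*

$$C^{\mathrm{PR}}(\delta)\ \le\ \kappa\,\Lambda^2\,C^*(\delta),\qquad\text{where }\ \Lambda:=1+\log\frac{I\bar\ell}{C^*(\delta)}.$$

*Neither Condition A nor Condition B is required.*

With $\rho=\bar\ell/C^*(\delta)$, every strategy is trivially within a factor $\rho$ of the optimum. Proposition 1 replaces this factor by one of order $\log^2(2I\rho)$. The quantity $\Lambda$ can be bounded without knowing the optimum.

**Corollary to Proposition 1.** *Unless it is optimal never to carry a tool,*

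$$\Lambda\le1+\log\frac{I\bar\ell}{(1-\delta)c_{\min}}.$$

*If $s_i(\emptyset)\ge c_{\min}$ for every $i$, then $\Lambda\le1+\log(I\bar\ell/c_{\min})$, and the guarantee is uniform in $\delta$.*

For the first claim, note that if the empty toolkit is optimal at date 0, nothing is learned and it remains optimal. Otherwise the optimal strategy pays at least $c_{\min}$ at date 0. For the second claim, every toolkit costs at least $c_{\min}$ under every hypothesis. The condition in the second claim holds whenever, under each hypothesis, some tool is worth its rent.

Here is the idea of the proof of Proposition 1. When the heuristic reaches rule 5, the failure of rules 3 and 4 implies that

$$c(K)+\sum_i\min\{\gamma q_i,\ \pi_is_i(K)\}\ \ge\ \gamma\qquad\text{for every }K.\tag{4.1}$$

So every toolkit costs at least $\gamma$, even if the damage from each hypothesis $i$ is capped at $\gamma q_i$.

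Because of the caps, no strategy can get its cost far below $\gamma$ by excluding a few hypotheses or by exploiting rare observations. It must learn a substantial amount about the hypotheses weighted by $\pi+q$. If the optimal strategy can do so cheaply in $\tau$ days, some affordable lottery today has a score of order at least $1/\tau$. The heuristic finds such a lottery without knowing the optimal strategy. Finally, a review can absorb only $O(\Lambda)$ units of score on average, and reviews tend to lower the incumbent's cost geometrically.

In general, rules 4 and 5 are one-day problems that involve a search over toolkits, as does the choice of a myopically best toolkit. Under our two conditions they can be handled tool by tool.

**Proposition 2.** *Under Condition A, only single tools need be tried in rule 4. Under Condition B, rule 5 can be met by including tools independently, with probabilities given by a linear program in $|X|+I^2$ variables. Under both, each morning requires that one program, plus a number of evaluations of shortfalls and elementary operations that is polynomial in $|X|$, $I$, $\log(\bar\ell/c_{\min})$, and the number of values a tool can take.*

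We count powers and logarithms as elementary operations. For $U^{\mathrm{MAX}}$ under Condition B, shortfalls are computed directly from products of the marginal distribution functions.

Proposition 1 is about orders of growth. The constant $\kappa$ that our proof gives is very large, and the result does not rank heuristics on small test problems. Nor does it say that the heuristic attains the full-information payoff as $\delta\to1$.

## 5. Comparisons and Limits

None of the nine heuristics studied by Francetich and Kreps (2014) has a guarantee of this kind. One family of examples shows this for all of them.

*Example 5.1.* Fix the horizon $m$ of the myopia-shortly heuristic, and let $N$ be large. Take $U=U^{\mathrm{MAX}}$, $\delta=1-1/N$, and two hypotheses, with $\pi_2^0=1/N$. There are three tools, independent under each hypothesis.

- Tool $x$ is insurance, with rent 1. It is worthless under $\mu_1$. Under $\mu_2$ its value is $2^{m+2}N^4$ with probability $N^{-3}$, and zero otherwise.
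- Tool $y$ is a probe, with rent 1. Its value is $N^{-2}$ or zero. The positive value has probability $1/3$ under $\mu_1$ and $2/3$ under $\mu_2$.
- Tool $z$ is worthless and has rent $N^2$.

Carrying $\{x,y\}$ for $O(\log N)$ days identifies the hypothesis with error probability at most $N^{-2}$. Keeping $x$ thereafter only if the data favor $\mu_2$ gives cost $O((\log N)/N)$. Since $\Lambda=O(\log N)$, Proposition 1 gives $C^{\mathrm{PR}}=O((\log^3N)/N)$.

The four prior-free heuristics and harmonic sampling carry $z$ at date 0, so their cost is at least $N$.

Adaptive myopia, Thompson sampling, and slightly bridled optimism never carry $y$, because it belongs to no myopically optimal toolkit. Myopia-shortly does not carry it during the first $N$ days. Even after $m$ observations of $y$, the probability of $\mu_2$ would be at least $2^{-m}/(2N)$, leaving $\{x\}$ the unique myopic choice. Without $y$, every toolkit has expected cost at least 1 on each of the first $N$ days. So these four heuristics have cost at least $1-\delta^N\ge1/2$.

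All nine therefore exceed the optimum by a factor of order at least $N/\log N$, which grows like a power of $\rho$.

One might hope for a constant factor in Proposition 1. One might also hope to bound *regret*, which is cost minus the full-information cost $\sum_i\pi^0_i\min_K\ell_i(K)$. Neither is possible for a tractable rule. Call a possibly randomized heuristic *efficient* if it chooses each toolkit in time polynomial in the date and the size of the problem.

**Proposition 3.** *Suppose NP $\not\subseteq$ BPP.*

*(a) No efficient heuristic guarantees a cost within a factor $o(\Lambda)$ of the optimum, even under Conditions A and B.*

*(b) For no fixed $k$ does an efficient heuristic guarantee a regret within a factor $O(\Lambda^k)$ of the optimal regret. This holds even if $U=U^{\mathrm{MAX}}$, all rents equal 1, and tool values are deterministic under each hypothesis.*

Part (a) reflects the difficulty of choosing a toolkit when nothing remains to be learned. So, under Conditions A and B, the need to learn adds at most one logarithm to a factor that is already unavoidable. Whether that second logarithm is needed remains open.

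## References

Carr, R., S. Doddi, G. Konjevod, and M. Marathe (2000), "On the Red-Blue Set Cover Problem," *Proceedings of SODA*.

Chawla, S., E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang (2020), "Pandora's Box with Correlations: Learning and Approximation," *Proceedings of FOCS*.

Chen, Y., S. H. Hassani, and A. Krause (2017), "Near-Optimal Bayesian Active Learning with Correlated and Noisy Tests," *Proceedings of AISTATS*.

Chvátal, V. (1979), "A Greedy Heuristic for the Set-Covering Problem," *Mathematics of Operations Research*, Vol. 4.

Dinur, I., and S. Safra (2004), "On the Hardness of Approximating Label-Cover," *Information Processing Letters*, Vol. 89.

Foster, D., S. Kakade, J. Qian, and A. Rakhlin (2021), "The Statistical Complexity of Interactive Decision Making," arXiv:2112.13487.

Francetich, A., and D. M. Kreps (2014), "Choosing a Good Toolkit: An Essay in Behavioral Economics," IGIER Working Paper 524.

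Francetich, A., and D. M. Kreps (2020a, 2020b), "Choosing a Good Toolkit," Parts I and II, *Journal of Economic Dynamics and Control*, Vol. 111.

Gan, K., S. Jia, and A. Li (2021), "Greedy Approximation Algorithms for Active Sequential Hypothesis Testing," *Proceedings of NeurIPS*.

Guha, S., and K. Munagala (2013), "Approximation Algorithms for Bayesian Multi-Armed Bandit Problems," arXiv:1306.3525.

Gupta, A., G. Kehne, and R. Levin (2021), "Random Order Set Cover Is as Easy as Offline," arXiv:2111.06842.

Navidi, F., P. Kambadur, and V. Nagarajan (2020), "Adaptive Submodular Ranking and Routing," *Operations Research*, Vol. 68.

Raz, R., and S. Safra (1997), "A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP," *Proceedings of STOC*.

Russo, D., and B. Van Roy (2016), "An Information-Theoretic Analysis of Thompson Sampling," *Journal of Machine Learning Research*, Vol. 17.

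Russo, D., and B. Van Roy (2018), "Learning to Optimize via Information-Directed Sampling," *Operations Research*, Vol. 66.

Wolsey, L. (1982), "An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem," *Combinatorica*, Vol. 2.

## Appendix

Throughout, $\kappa$ is an absolute constant that may change from line to line. "Day $t$" refers to the moment at which rule 5 is reached at date $t$, before the lottery is drawn. The level then in force is $G_t$. By rule 1 and the budget in rule 5, the conditional expected cost of day $t$ is at most $3G_t$. If a level of zero is reached, all later costs vanish, and we set $G_t=0$ from then on.

We use these standard facts about $h(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$:

- It is convex in each argument.
- It does not increase when observations are coarsened.
- Relative entropy is at least $2h$.
- Total variation distance is at most $\sqrt{2h}$.

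On a given day, with the current $\pi$ and $q$, define

$$\bar\mu^K:=\sum_j\pi_j\mu_j^K,\qquad h_i(K):=h(\mu_i^K,\bar\mu^K),\qquad D(K):=\sum_i(\pi_i+q_i)h_i(K).$$

The day's *progress* $\eta_t\in[0,2]$ is the expectation of $D(A\cup J)$ over the chosen lottery. Let $\eta_t^*$ be the largest expectation of $D(J)$ over lotteries with expected rent at most $G_t$.

Convexity gives $D\le S$. The inequality $d_{ij}\le2h_i+2h_j$ gives $S\le6D$. Since $D(A\cup J)\ge D(J)$, rule 5 ensures that

$$\eta_t\ge\eta_t^*/12.\tag{A.1}$$

### *The progress of reviews*

**Lemma 1.** *Consider a review with level $G$. Let $G'$ be the level of the next review, with $G'=0$ if there is none.*

*(a) Conditional on any day of the review, the expected progress over the rest of the review, that day included, is at most $17L(G)$. Also, the conditional expectation of $G'$ is at most $2G$.*

*(b) Conditional on the opening of the review, $\mathbf EG'\le G$. If it is a rebuild, $\mathbf EG'\le G/2$.*

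*(c) Conditional on the opening, $\mathbf E\sqrt{G'}\le\beta\sqrt G$, where $\beta<1$ is an absolute constant.*

*Proof.* Define

$$\Psi:=\sum_{i\in Z}r_i^p,\qquad\Phi:=\log(1+\Psi/\gamma^p),\qquad F:=c(B)+\sum_{i\notin Z}r_i+4\gamma\Phi.$$

We first show that $\Phi\le8\lambda$ whenever rule 1 does not apply. By Hölder's inequality, $\Psi\le I^{1-p}s(\pi,B)^p$. In a patch, $B\supseteq A$, so $s(\pi,B)\le2G$. Also $I^{1-p}\le e$, and hence $\Phi\le\log(1+1024e)<8$. In a rebuild,

$$\Psi^2/\gamma\le I\bar\ell/\gamma=512\lambda e^{\lambda-1}\le512e^{2(\lambda-1)},$$

so $\Phi\le\log24+\lambda-1\le8\lambda$.

In particular, at the opening $F\le c(B)+G/16$. This is at most $G/16$ in a rebuild and at most $15G/16$ in a patch.

Next, rules 3 and 4 raise neither $\Phi$ nor $F$. Writing off $i$ adds $r_i$ to the middle term of $F$ and lowers $\Phi$ by at least $r_i^p/(\gamma^p+\Psi)$.

- If $\Psi\ge\gamma^p$, this decrease is at least $q_i/2\ge r_i/(2\gamma)$.
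- If $\Psi<\gamma^p$, then $r_i<\gamma$, and the decrease is at least $(r_i/\gamma)^p/2\ge r_i/(2\gamma)$.

Either way, $F$ does not rise.

When rule 4 or rule 5 is reached, $r_i>\gamma q_i$ for every $i\in Z$. Hence $\sum_{i\in Z}r_i>\gamma$, and so $\Psi>\gamma^p$. If adding $K$ lowers $s_i(B)$ by the fraction $\theta_i$, it lowers $r_i^p$ by at least the fraction $p\theta_i\ge\theta_i/2$. Thus rule 4 lowers $\Psi$ by at least $\Psi c(K)/(2\gamma)$, and it lowers $\Phi$ by at least $c(K)/(4\gamma)$. The other terms of $F$ rise by at most $c(K)$.

Now suppose she carries $K$ and updates $\pi$ to $\pi'$. The weighted arithmetic-geometric mean inequality gives $a^{1-p}b^p\le2(1-p)\sqrt{ab}+(2p-1)b$. Therefore

$$\mathbf E[(\pi_i')^p]=\pi_i^p\sum_y\bar\mu^K(y)^{1-p}\mu_i^K(y)^p\le\pi_i^p\big[1-2(1-p)h_i(K)\big].$$

By concavity of the logarithm, and because $\Psi>\gamma^p$, $\Phi$ falls in expectation by at least $(1-p)\sum_iq_ih_i(K)$. The other terms of $F$ are linear in $\pi$. So $\Phi$ and $F$ are nonnegative supermartingales during the review. In addition, the entropy of $\pi$ falls in expectation by at least $2\sum_i\pi_ih_i(K)$.

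(a) The expected remaining progress is at most $8\lambda/(1-p)+\frac12\log I$, which is at most $17L(G)$ in both kinds of review. Also, $G'$ is at most the value, when the review ends, of the nonnegative martingale $\ell(\pi,A)$. On any day of the review that martingale is below $2G$.

(b) At the opening the same martingale equals $G$, so $\mathbf EG'\le G$. Suppose the review is a rebuild. If it closes, then $G'\le\ell(\pi,B)=F$, so closing contributes at most $G/16$ to $\mathbf EG'$. If it is abandoned, then $s(\pi,A)\ge G\ge c(A)$, and so $G'\le2s(\pi,A)$. The martingale $s(\pi,A)$ starts at or below $G/8$, so abandonment contributes at most $G/4$.

(c) Let $\xi=G'/G$. The event $|\xi-1|<1/32$ requires the review to close with $F\ge31G/32$. By Markov's inequality, this has probability at most $30/31$. Since $\mathbf E\xi\le1$ and

$$\sqrt\xi=\tfrac12(1+\xi)-\tfrac12(\sqrt\xi-1)^2,$$

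the expectation of $\sqrt\xi$ is bounded away from 1. ∎

A review that opens and closes in the same morning has $G'\le15G/16$. A nonempty incumbent costs at least $c_{\min}$, and the empty incumbent has only one possible cost that morning. So each morning contains $O(1+\log(\bar\ell/c_{\min}))$ reviews. Each review uses rules 3 and 4 at most $I+|X|$ times. In particular, the heuristic is well defined.

**Lemma 2.** *Fix $0<g\le\bar\ell$ and let $\Lambda=L(g)$. Call a review, and each of its days, expensive if its level is at least $g$.*

*(a) With probability at least $1-g/\bar\ell$, the total progress over all expensive days is at most $\kappa\Lambda^2$.*

*(b) Conditional on day $t$, the expected sum of $G_u\eta_u$ over the days $u\ge t$ of expensive rebuilds is at most $85\Lambda G_t$.*

*Proof.* An expensive review has $L(G)\le\Lambda$.

(a) By Lemma 1(c), the $k$th review is expensive with probability at most $\beta^{k-1}\sqrt{\bar\ell/g}$. So, for a suitable $N=O(\Lambda)$, the probability that any review after the $N$th is expensive is at most $g/(2\bar\ell)$.

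Let $Y_k$ be the progress in the $k$th review if that review is expensive, and zero otherwise. Once the running total within a review passes a multiple of $36\Lambda$, more than $34\Lambda$ of further progress is needed to pass the next multiple, because $\eta\le2$. By Lemma 1(a), this has conditional probability at most $1/2$. Hence, conditional on the opening,

$$\mathbf P\{Y_k>36\Lambda j\}\le2^{-j}\quad(j=0,1,\ldots),\qquad\text{so}\qquad\mathbf E\big[(4/3)^{Y_k/(36\Lambda)}\big]\le2.$$

It follows that $\mathbf P\{\sum_{k\le N}Y_k>36\Lambda j\}\le2^N(3/4)^j$. This is at most $g/(2\bar\ell)$ for a suitable $j=O(\Lambda)$.

(b) By Lemma 1(a), the current review contributes at most $17\Lambda G_t$. Each later expensive rebuild contributes, in expectation, at most $17\Lambda$ times its level. By Lemma 1(b), the levels form a supermartingale that loses at least half its value, in expectation, at each rebuild. So the expected sum of the levels of all later rebuilds is at most twice the expected level of the next review. That bound is at most $4G_t$. ∎

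### *What any strategy must pay*

**Lemma 3.** *Inequality (4.1) holds on every day. In particular, $\ell(\pi,K)\ge\gamma$ for every $K$.*

*Proof.* Rule 4 does not apply and the $q_i$ sum to 1, so

$$\gamma-c(K)\le\sum_{i\in Z}\gamma q_i\,\frac{s_i(B\cup K)}{s_i(B)}.$$

The $i$th term is at most $\gamma q_i$. Rule 3 does not apply, so $\gamma q_i<\pi_is_i(B)$. Hence the $i$th term is also at most $\pi_is_i(B\cup K)\le\pi_is_i(K)$. ∎

**Lemma 4.** *Fix a day $t$, with its $\pi$, $q$, $G$, and $\gamma$. Let $\sigma$ be any strategy, run from its beginning with the true hypothesis drawn from $\pi$. Suppose its expected rent over its first $\tau$ days is at most $G\tau/32$, and its expected cost on the last of those days is at most $\gamma/32$. Then $\eta_t\ge2^{-13}/\tau$.*

*Proof.* Define $\sigma$ arbitrarily on histories of probability zero. Truncate it, so that it carries nothing from the first day on which its cumulative rent would exceed $G\tau$. Write $K_1,\ldots,K_\tau$ for the resulting toolkits.

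Let $P^i$ be the law of the resulting history under $\mu_i$, including any private randomization. Let $\bar P$ be its law when each day's observation is instead drawn afresh from $\bar\mu^{K_u}$, with $\pi$ held fixed.

Under $\bar P$, the toolkit of a uniformly chosen day is a lottery with expected rent at most $G$. Therefore

$$\sum_i(\pi_i+q_i)\,\bar{\mathbf E}\sum_{u=1}^\tau h_i(K_u)\ \le\ \tau\eta_t^*.\tag{A.2}$$

Fix $i$ with $\pi_i>0$; the other hypotheses have $q_i=0$ and play no role. Let $\epsilon_i$ be the total variation distance between $P^i$ and $\bar P$. To bound it, cut the history off just before $\sum_uh_i(K_u)$ would exceed $1/128$.

Write $y_u$ for the observations. Up to the cut, the product of the factors

$$\frac{\sqrt{\mu_i^{K_u}(y_u)/\bar\mu^{K_u}(y_u)}}{1-h_i(K_u)}$$

is a $\bar P$-martingale with mean one. The product of the denominators is at least $1-1/128$. So the product of the numerators has $\bar P$-expectation at least $1-1/128$. In other words, the two laws of the cut history have $h\le1/128$, and hence total variation distance at most $1/8$.

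The cut history is the whole history unless a cut occurs. Thus

$$\epsilon_i\le\tfrac18+\bar P\{\text{a cut occurs}\}\le\tfrac18+128\,\bar{\mathbf E}\sum_uh_i(K_u).$$

Combining this with (A.2),

$$\sum_i(\pi_i+q_i)\epsilon_i\le\tfrac14+128\,\tau\eta_t^*.\tag{A.3}$$

Now let $E$ be the event that no truncation occurs and $c(K_\tau)\le\gamma/4$. By Markov's inequality, $\sum_i\pi_iP^i(E)\ge1-\frac1{32}-\frac18$. Hence $\bar P(E)\ge\frac{27}{32}-\sum_i\pi_i\epsilon_i$.

Define $W_i:=1_E\min\{\gamma q_i,\pi_is_i(K_\tau)\}$, which lies in $[0,\gamma q_i]$. By Lemma 3, $\sum_iW_i\ge\frac34\gamma1_E$. On $E$ the truncated strategy agrees with $\sigma$, so $\sum_i\mathbf E^iW_i\le\gamma/32$. Therefore

$$\tfrac34\gamma\,\bar P(E)\ \le\ \sum_i\bar{\mathbf E}W_i\ \le\ \frac\gamma{32}+\gamma\sum_iq_i\epsilon_i.$$

Together with the bound on $\bar P(E)$, this gives $\sum_i(\pi_i+q_i)\epsilon_i\ge\frac{77}{128}>\frac12$. By (A.3), $\eta_t^*\ge1/(512\tau)$. Now apply (A.1). ∎

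### *Proof of Proposition 1*

Let $g=C^*(\delta)$, so that $\Lambda=L(g)$, and let $V=g/(1-\delta)$. Since day $t$ costs at most $3G_t$ in expectation, it suffices to show that

$$\mathbf E\sum_t\delta^tG_t\le\kappa\Lambda^2V.$$

Days that are not expensive, in the sense of Lemma 2, contribute at most $V$.

Let $\sigma$ be an optimal strategy, and let $\bar k=\lfloor\log_2(1/(1-\delta))\rfloor$. For $k=0,\ldots,\bar k$, *window $k$* consists of the $2^k$ dates $2^k-1,\ldots,2^{k+1}-2$. Let $m_{k,i}$ be the expected undiscounted cost of $\sigma$ over window $k$ under $\mu_i$. Define

$$m_k^t:=\sum_i\pi_i^t\,m_{k,i},\qquad M^t:=\sum_{k\le\bar k}m_k^t,$$

where $\pi^t$ is the *heuristic's* posterior. These are nonnegative martingales. Every date $u$ in the windows satisfies $u\le2\delta/(1-\delta)$, so $\delta^u\ge e^{-2}$. Hence $M^0\le8V$.

On day $t$, let $k_t$ be the largest $k\le\bar k$ such that $k=0$ or $\eta_t<2^{-14-k}$. We claim that, with $k=k_t$,

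$$\gamma_t\le32\cdot2^{-k}m_k^t\qquad\text{or}\qquad G_t\le32\cdot2^{-k}M^t.\tag{A.4}$$

If $k=0$, the first inequality follows from Lemma 3. Suppose $k>0$ and both inequalities fail. Then, under belief $\pi^t$, strategy $\sigma$ has expected cost below $\gamma_t/32$ on some date of window $k$. That date is its $\tau$th day, where $2^k\le\tau<2^{k+1}$. Its expected rent over those $\tau$ days is at most $M^t<G_t\tau/32$. Lemma 4 gives $\eta_t>2^{-14-k}$, a contradiction.

The definition of $k_t$ also implies that

$$2^{-k_t}\le2(1-\delta)\ \text{ if }k_t=\bar k,\qquad 2^{-k_t}\le2^{15}\eta_t\ \text{ if }k_t<\bar k.\tag{A.5}$$

On an expensive day, $G_t=512\gamma_t$ in a patch and $G_t\le512\Lambda\gamma_t$ in a rebuild. We divide the expensive days into three classes.

*First class: $k_t=\bar k$.* By (A.4) and (A.5), $G_t\le\kappa\Lambda(1-\delta)M^t$. These days contribute at most $\kappa\Lambda M^0$.

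*Second class: $k_t<\bar k$, and either the review is a patch or the second inequality in (A.4) holds.* Here $G_t\le\kappa\eta_tM^t$.

Let $\chi_t$ indicate that day $t$ is expensive and that the total progress over expensive days through $t$ is within the bound of Lemma 2(a). Both $\chi_t$ and $\eta_t$ are known on day $t$. Also, $M^t$ is the conditional expectation of the nonnegative variable $R:=\sum_km_{k,i^T}$, where $i^T$ indexes the true hypothesis. Hence

$$\mathbf E\sum_t\chi_t\eta_tM^t=\mathbf E\Big[R\sum_t\chi_t\eta_t\Big]\le\kappa\Lambda^2M^0.$$

Expensive days with $\chi_t=0$ occur only on an event of probability at most $g/\bar\ell$. Since $G_t\le\bar\ell$, they contribute at most $V$.

*Third class: all other expensive days.* These belong to rebuilds and have $k_t<\bar k$. Fix $k<\bar k$. On each such day with $k_t=k$,

$$G_t\le\kappa\Lambda2^{-k}m_k^t\qquad\text{and}\qquad G_t\le2^{15+k}G_t\eta_t.$$

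Let $T$ be the first such day, which is a stopping time. By the second inequality and Lemma 2(b), all such days together contribute at most $\kappa2^k\Lambda\,\mathbf E[G_T1_{T<\infty}]$. By the first inequality and optional stopping, this is at most

$$\kappa\Lambda^2\,\mathbf E\big[m_k^T1_{T<\infty}\big]\le\kappa\Lambda^2m_k^0.$$

Summing over $k$ gives $\kappa\Lambda^2M^0$.

Adding the contributions and using $M^0\le8V$ completes the proof. ∎

### *Proof of Proposition 2*

Under Condition A, the map $K\mapsto U(v1_K)$ is submodular, so

$$s_i(B)-s_i(B\cup K)\le\sum_{x\in K}\big[s_i(B)-s_i(B\cup\{x\})\big].$$

Hence, if no single tool passes the test in rule 4, no set does.

Under Condition B, $1-d_{ij}(J)=\prod_{x\in J}(1-d_{ij}(\{x\}))$. For a vector of inclusion probabilities $a\in[0,1]^X$, put

$$b_{ij}(a):=\min\Big\{1,\ \sum_xa_xd_{ij}(\{x\})\Big\}.$$

Every lottery with these inclusion probabilities has $\mathbf E\,d_{ij}(J)\le b_{ij}(a)$. Including the tools independently gives

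$$\mathbf E\,d_{ij}(J)=1-\prod_x\big(1-a_xd_{ij}(\{x\})\big)\ge(1-1/e)\,b_{ij}(a).$$

So it suffices to maximize $\sum_{i,j}(\pi_i+q_i)\pi_jb_{ij}(a)$ subject to $\sum_xa_xc_x\le G$. This is a linear program once a variable is introduced for each $b_{ij}$. The count of the remaining operations follows from the paragraph after Lemma 1. ∎

### *Proof of Proposition 3*

(a) For some constant $a>0$, it is NP-hard to approximate minimum set cover within a factor $a\log N$ on instances of size $N$ (Raz and Safra 1997).

Given an instance, take one tool for each set, with rent 1 and value 1. Let there be a single hypothesis, let $\delta=1/2$, and let

$$U(v)=2\sum_{w}\max_{x\ni w}v(x),$$

where $w$ ranges over the elements to be covered. Conditions A and B hold, and $\Lambda=O(\log N)$.

A toolkit costs its size plus twice the number of elements it misses. It can therefore be completed to a cover whose size is at most its cost, and $C^*$ is the minimum size of a cover. A heuristic with ratio $\alpha$ has expected cost at most $2\alpha C^*$ at date 0. If $\alpha=o(\Lambda)$, Markov's inequality yields a randomized approximation that puts NP in BPP.

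(b) In red-blue set cover (Carr et al. 2000), we are given $n$ sets of red and blue elements. We must cover all $n_B$ blue elements while covering as few as possible of the $n_R$ red ones. For every $\epsilon>0$, the minimum, OPT, is NP-hard to approximate within a factor $2^{\log^{1-\epsilon}N}$ (Dinur and Safra 2004). We may assume that $\mathrm{OPT}\ge1$ and that some red element lies in no set.

Take one tool for each set, with rent 1, and let $U=U^{\mathrm{MAX}}$. Take one equally likely hypothesis for each element. Put $\theta=1/(nn_B)$, $H=4n_Rnn_B$, and $\delta=1-1/H$. Under hypothesis $i$, the value of tool $x$ is

$$v(x)=\begin{cases}1&\text{if }i\notin x,\\0&\text{if }i\in x\text{ and }i\text{ is red},\\1+\theta&\text{if }i\in x\text{ and }i\text{ is blue}.\end{cases}$$

Here $\Lambda=O(\log N)$. Under a red hypothesis the best daily payoff is 0, and any toolkit with a set containing that element pays at most $-1$. Under a blue hypothesis the best daily payoff is $\theta$, and any toolkit without such a set pays at most 0. Below, we multiply regret by $I/(1-\delta)$.

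Consider trying the sets of an optimal cover one at a time. Keep a tool forever if it shows $1+\theta$. Carry nothing forever if a tool shows 0 or the list runs out. This strategy has regret at most $\mathrm{OPT}+n_Bn\theta\le2\,\mathrm{OPT}$.

Conversely, simulate any heuristic for $H$ days, reporting the value 1 for every tool, and let $\mathcal C$ be the family of sets it carries. Under hypothesis $i$, the true run makes the same choices up to and including the first day on which a set containing $i$ is carried. Also, $\delta^t\ge1/4$ for $t<H$. So each red element covered by $\mathcal C$ contributes at least $1/4$ to regret. Each blue element missed by $\mathcal C$ contributes at least $\theta H/4=n_R$.

Output $\mathcal C$ if it covers the blue elements, and all the sets otherwise. The expected number of red elements covered is at most four times the heuristic's regret. A regret ratio of $\alpha$ therefore yields a randomized $8\alpha$-approximation in expectation. With $\alpha=O(\Lambda^k)$, this again puts NP in BPP. ∎
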